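\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Rnat}{\mathcal{R}_{\mathrm{nat}}}
\newcommand{\Rrob}{\mathcal{R}_{\mathrm{rob}}}
\newcommand{\Frob}{\mathcal{F}_{\mathrm{rob}}}
\newcommand{\Fbal}{\mathcal{F}_{\mathrm{bal}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{Margins for the Long Tail: A Short Proof of Rebalancing\\ via Class-wise Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training on long-tail data favors the frequent classes. The main theorem of Zhang, Guo, Li, Shi and Liu (2026) states that, in a binary Gaussian model, class-wise perturbation intensities can provide robustness and class-balance together. We give a short proof by replacing each intensity with the mean margin that it leaves. Robustness then confines both margins to an interval, and balance is the Pythagorean relation $m_+^2=m_-^2+2\sigma^2\log K$, where $K$ is the imbalance ratio. One clause of the printed theorem, that the feasible set is always non-empty, is false. We prove the remaining clauses in full and determine exactly when that one holds. We also derive the accompanying bound on the final robust risk from a one-step inequality. That bound holds as printed for integer labels, and with a corrected exponent for arbitrary real labels.
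\end{abstract}

\section{Introduction}

Adversarial training fits a model to worst-case perturbations of its inputs \cite{madry}. When one class is much more frequent than another, the learned boundary moves toward the rare class. Zhang et al.\ \cite{zhang} counter this by attacking the rare class more strongly during training. Their method, RobustLT, rests on their Theorem 4.4, which we take as their main theorem: the intensities that improve robustness (their Theorem 4.1) overlap those that remove the bias (their Theorem 4.3).

Their argument computes the natural and robust risks separately, treats the two kinds of weights by two contradiction arguments, solves for the optimal bias in closed form, and estimates the resulting radicals. We show that \emph{one quantity, the mean margin left by the attack, does all of this work}. The best weight vector comes from Cauchy--Schwarz, and the optimality of zero bias from a comparison of two densities. The overlap then amounts to the existence of a right triangle with a given leg and a bounded hypotenuse.

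We cannot prove every printed statement verbatim, because three of them have counterexamples (Appendix~\ref{app-limits}). Each correction is stated where it occurs, and our numbering matches that of \cite{zhang}. No result of that paper is used in our proofs. This paper contributes the following.
\begin{itemize}
\item We give a short proof of the main theorem and of the robustness and balance statements behind it. The proof establishes global optimality of the zero bias, where \cite{zhang} checks stationarity.
\item We find the necessary and sufficient condition for the feasible set to be non-empty. When it fails, no intensities in the robust range can balance the classes.
\item We prove the bound on the final robust risk (their Theorem 3.1) by summing one inequality, with a constant that is no larger.
\end{itemize}

\section{Related Works}

Gaussian models with robust and non-robust features come from Tsipras et al.\ \cite{tsipras} and Xu et al.\ \cite{xu}. These works treat the $l_\infty$ attack as a shift of the class means and observe that robust classifiers discard the weak features. We use both ideas. Dobriban et al.\ \cite{dobriban} derive optimal robust classifiers for imbalanced Gaussian classes, using likelihood ratios and, for $l_\infty$ attacks, soft-thresholding of the mean. Hu et al.\ \cite{hu} and Cho et al.\ \cite{cho} quantify the harm that a common intensity does to the minority class.

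Class-wise intensities appear in the Remargin method of \cite{xu}, and Zhou et al.\ \cite{zhou} show that they can narrow the gap between imbalanced classes for linear classifiers. The statements studied here, including the formula for the balancing intensity, are due to \cite{zhang}. Their schedule is reused in \cite{zhao}, but we know of no other proof of their theorems. The online view of adversarial training is that of Shi and Liu \cite{shi}. Our tools are classical: the Bayes rule for two normal densities \cite{anderson}, the optimality property of a projected step, and time-weighted potentials \cite{bansal}.

\section{Preliminaries and problem analysis}\label{sec-prelim}

This section treats the general risk bound, and Section~\ref{sec-insight} does not depend on it. The proof is in Appendix~\ref{app-prelim}.

\subsection{Adversarial training process}

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R$ finite. Hypotheses $h:\mathcal X\to\mathcal Y$ and the loss $\ell\ge0$ satisfy
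\[
|h(x)-h(x')|\le\rho\|x-x'\|_1,\qquad
|\ell(h(x),y)-\ell(h(x'),y')|\le c_1\big(|h(x)-h(x')|+|y-y'|\big)^{c_2},
\]
where $\rho\ge0$, $c_1>0$ and $0\le c_2\le1$ (we set $0^0=1$). The natural and robust risks are
\[
\Rnat(h,P)=\mathbb E_P\,\ell(h(x),y),\qquad
\Rrob(h,P)=\mathbb E_P\max_{\|\delta\|_\infty\le\epsilon,\ x+\delta\in\mathcal X}\ell(h(x+\delta),y).
\]
Training produces $h^{(0)},\dots,h^{(T)}$. Let $P_t$ be the law of $(x+\delta,y)$ under a measurable worst-case attack on $h^{(t)}$, so that $\Rrob(h^{(t)},P)=\Rnat(h^{(t)},P_t)$. As in \cite{zhang}, an update does not increase the risk on the current adversarial data:
\begin{equation}\label{eq-descent}
\Rnat(h^{(t)},P_{t-1})\le\Rnat(h^{(t-1)},P_{t-1}).
\end{equation}

\subsection{Bound of adversarial robustness}

For two points $(x,y)$ and $(x',y')$, put $D=\|x-x'\|_1+|y-y'|$. The Wasserstein distance $\mathcal W_p$ between two distributions is the infimum of $(\mathbb E D^p)^{1/p}$ over their couplings.

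\begin{theorem}[Final robust risk]\label{th-bound}
Let $q\ge1$, $p=c_2+q$ and $\lambda=\max\{\rho,1\}$. Take $\nu=c_2$ or, if distinct labels differ by at least $1$, any $\nu\in[c_2,p]$. For all $r_1,\dots,r_T\ge0$ with partial sums $R_t=r_1+\dots+r_t$ and $R_T=T$,
\[
\Rrob(h^{(T)},P)\le\frac1T\sum_{t=1}^T r_t\,\Rnat(h^{(t)},P_{t-1})
+\frac1T\sum_{t=1}^T R_t\,c_1\big\{\lambda\,\mathcal W_p(P_t,P_{t-1})\big\}^{\nu}.
\]
\end{theorem}

\begin{remark}
The bound printed in \cite{zhang} has $\nu=p/q\in[c_2,p]$, and $\sqrt{\rho^2+1}\ge\lambda$ in place of $\lambda$. Theorem~\ref{th-bound} therefore implies it for all integer labels, including $\{-1,+1\}$. For arbitrary real labels the printed exponent is incorrect, and $\nu=c_2$ replaces it.
\end{remark}

\section{Theoretical insights}\label{sec-insight}

We now express robustness and balance in terms of margins and then combine them. The proofs are in Appendix~\ref{app-insight}.

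\subsection{A binary classification task and its margins}

Let $y\in\{+1,-1\}$ with $\Pr(y=+1)=K\Pr(y=-1)$ and $K>1$. Given $y$, let $x\sim\mathcal N(y\theta,\sigma^2I)$ with $\sigma>0$. The coordinates form two blocks $G_1,G_2$ of sizes $d_1,d_2\ge1$, and $\theta=\mu_1\one_{G_1}+\mu_2\one_{G_2}$ with $0<\mu_2<\mu_1$. The classifiers are
\[
h_{w,b}(x)=\sign(\langle w,x\rangle+b),\qquad
w\in U=\{z\in\mathbb R^d:z\ge0,\ \|z\|_2=1\},\quad b\in\mathbb R.
\]
We use the 0--1 loss and write $\Rnat(h,y)$ and $\Rrob(h,y)$ for the risks conditional on class $y$. Robustness is evaluated at an intensity $\epsilon\in(\mu_2,\mu_1)$.

Put $A=\langle w,\theta\rangle/\|w\|_1$. The \emph{margin} of $w$ at intensity $e$ is
\begin{equation}\label{eq-margin}
M_w(e)=\langle w,\theta-e\one\rangle
=(\mu_1-e)\|w_{G_1}\|_1-(e-\mu_2)\|w_{G_2}\|_1
=\|w\|_1(A-e).
\end{equation}
Since $w\ge0$, the perturbation $\delta=-ye\one$ is a worst-case attack of intensity $e\ge0$ on every classifier. Given $y$, the attacked score $\langle w,x+\delta\rangle$ has law $\mathcal N(yM_w(e),\sigma^2)$. The error on class $y$ is therefore
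\begin{equation}\label{eq-risk}
\Phi\Big(-\frac{M_w(e)+yb}{\sigma}\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function. This is $\Rnat(h_{w,b},y)$ at $e=0$ and $\Rrob(h_{w,b},y)$ at $e=\epsilon$.

During training, class $y$ is attacked at its own intensity $\epsilon_y\ge0$. Set
\[
m_\pm=M_w(\epsilon_{\pm1}),\qquad \kappa=\sigma\sqrt{2\log K}>0.
\]
The training risk, multiplied by $K+1$, is
\begin{equation}\label{eq-objective}
L(w,b)=K\,\Phi\Big(-\frac{m_++b}{\sigma}\Big)+\Phi\Big(-\frac{m_--b}{\sigma}\Big).
\end{equation}
As in the proofs of \cite{zhang}, the weights are updated with the bias held fixed, and the bias $b^{(t)}$ is optimized at the current weights $w=w^{(t-1)}$.

\subsection{Perturbations for adversarial robustness}

A \emph{weight update} $w\mapsto w'$ means either exact minimization of $L(\cdot,b)$ over $U$, or a projected gradient step $w'=\Pi(w-\eta\nabla_wL(w,b))$ of any size $\eta>0$. Here the gradient is that of \eqref{eq-objective} with $m_\pm=\langle w,\theta-\epsilon_{\pm1}\one\rangle$. The projection is $\Pi(v)=v^+/\|v^+\|_2$, where $v^+$ is the coordinatewise positive part.

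\begin{theorem}\label{th-robust}
Let $\epsilon_{+1},\epsilon_{-1}\in(\mu_2,\mu_1)$ and $b\in\mathbb R$. The unique minimizer of $L(\cdot,b)$ over $U$ is $u=\one_{G_1}/\sqrt{d_1}$. Every weight update satisfies $\|w'_{G_1}\|_1\ge\|w_{G_1}\|_1$, $\|w'_{G_2}\|_1\le\|w_{G_2}\|_1$, and $\Rrob(h_{w',b},y)\le\Rrob(h_{w,b},y)$ for both classes $y$.
\end{theorem}

\begin{remark}
In \cite{zhang} monotonicity is asserted for each coordinate separately, which is false in general. It follows from Theorem~\ref{th-robust} when $w$ is constant on each block, since both updates preserve that property.
\end{remark}

\subsection{Perturbations for class-balance}

\begin{lemma}\label{le-bias}
For $\mathcal R\in\{\Rnat,\Rrob\}$, the difference $\mathcal R(h_{w,b},-1)-\mathcal R(h_{w,b},+1)$ has the sign of $b$.
\end{lemma}

\begin{theorem}\label{th-balance}
Fix $w\in U$. The bias $b=0$ minimizes $L(w,\cdot)$ if and only if
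\begin{equation}\label{eq-triangle}
m_+=\sqrt{m_-^2+\kappa^2}.
\end{equation}
In that case it is the unique minimizer, and it gives the two classes equal natural risks and equal robust risks.
\end{theorem}

\begin{remark}
The balance conditions of \cite{zhang} are
\begin{equation}\label{eq-source}
\epsilon_{+1}<A-\frac{\kappa}{\|w\|_1},\qquad
\epsilon_{-1}=\epsilon^*:=A-\sqrt{(A-\epsilon_{+1})^2-\frac{\kappa^2}{\|w\|_1^2}}.
\end{equation}
By \eqref{eq-margin}, they say that $m_+>\kappa$ and $m_-=\sqrt{m_+^2-\kappa^2}$. Thus $m_+$ is the hypotenuse of a right triangle with legs $m_-$ and $\kappa$, and \eqref{eq-triangle} holds.
\end{remark}

\subsection{Perturbations for both adversarial robustness and class-balance}

In the notation of \cite{zhang}, $\Frob(\epsilon_{\pm1})=(\mu_2,\mu_1)$ is the range in Theorem~\ref{th-robust}. The sets $\Fbal(\epsilon_{+1})$ and $\Fbal(\epsilon_{-1})$ are defined by the two conditions in \eqref{eq-source}.

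\begin{theorem}[Main theorem]\label{th-both}
Let $w\in U$ and $B=(\mu_1-\mu_2)\|w_{G_1}\|_1$.
\begin{enumerate}
\item[(i)] $\Frob(\epsilon_{+1})\cap\Fbal(\epsilon_{+1})$ is the interval $J=(\mu_2,\ A-\kappa/\|w\|_1)$. It is non-empty if and only if $\kappa<B$.
\item[(ii)] For every $\epsilon_{+1}\in J$, we have $\Frob(\epsilon_{-1})\cap\Fbal(\epsilon_{-1})=\{\epsilon^*\}\neq\emptyset$ and $\epsilon_{+1}<\epsilon^*<\epsilon_{+1}+\kappa/\|w\|_1$.
\item[(iii)] If $\kappa\ge B$, no intensities $\epsilon_{+1},\epsilon_{-1}\in(\mu_2,\mu_1)$ make $b=0$ a minimizer of $L(w,\cdot)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (i) and (ii) give both set identities of \cite[Theorem 4.4]{zhang} and the $\sqrt{\log K}$ bound that motivates RobustLT. The printed theorem also claims $J\ne\emptyset$ with no condition. By (i), this is true exactly when $\kappa<B$. By (iii), no other formula for the intensities could cover the remaining cases.
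\end{remark}

The condition needs to be checked only at the start of training.

\begin{corollary}\label{co-training}
Suppose that $b^{(0)}=0$ and that $\kappa<B$ at $w^{(0)}$. At iteration $t$, choose $\epsilon_{+1}\in J$ and $\epsilon_{-1}=\epsilon^*$ for $w^{(t-1)}$, optimize the bias, and then update the weights. This is possible for every $t$. At every iterate the two classes have equal natural risks and equal robust risks, and the robust risks never increase.
\end{corollary}

\section{Conclusions}

In terms of margins, the main theorem of \cite{zhang} asks for a right triangle with one leg $\kappa$ and hypotenuse less than $B$. This gives a short proof and identifies the range of validity: class-wise intensities in $(\mu_2,\mu_1)$ can remove the bias exactly when $K<\exp(B^2/(2\sigma^2))$.

\begin{thebibliography}{99}\small
\bibitem{anderson} T. W. Anderson. \emph{An Introduction to Multivariate Statistical Analysis}. Wiley, 1958.
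\bibitem{bansal} N. Bansal and A. Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.
\bibitem{cho} S. Cho, H. Lee, and C. Kim. Long-tailed adversarial training with self-distillation. arXiv:2503.06461, 2025.
\bibitem{dobriban} E. Dobriban, H. Hassani, D. Hong, and A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.
\bibitem{hu} Y. Hu, F. Wu, H. Zhang, and H. Zhao. Understanding the impact of adversarial robustness on accuracy disparity. arXiv:2211.15762, 2022.
\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.
\bibitem{shi} L. Shi and W. Liu. A closer look at curriculum adversarial training: From an online perspective. In \emph{AAAI}, 2024.
\bibitem{tsipras} D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. In \emph{ICLR}, 2019.
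\bibitem{xu} H. Xu, X. Liu, Y. Li, A. K. Jain, and J. Tang. To be robust or to be fair: Towards fairness in adversarial training. In \emph{ICML}, 2021.
\bibitem{zhang} L. Zhang, Y. Guo, Y. Li, J. Shi, and X. Liu. Taming the long tail: Rebalancing adversarial training via adaptive perturbation. arXiv:2605.13395, 2026.
\bibitem{zhao} M. Zhao, G. Min, L. Zhang, T. Zheng, and J. Cui. Confusion-geometry rebalancing for long-tailed adversarial training. arXiv:2608.09688, 2026.
\bibitem{zhou} X. Zhou, N. Yang, and O. Wu. Combining adversaries with anti-adversaries in training. arXiv:2304.12550, 2023.
\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec-prelim} (Preliminaries and problem analysis)}\label{app-prelim}

\begin{proof}[Proof of Theorem~\ref{th-bound}]
For $h=h^{(t)}$, let $\Delta=|h(x)-h(x')|+|y-y'|\le\lambda D$. Then
\[
\ell(h(x),y)-\ell(h(x'),y')\le c_1\Delta^\nu\le c_1(\lambda D)^\nu.
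\]
For $\nu=c_2$, the first inequality is the assumption on $\ell$. For separated labels it holds because either $\Delta\ge1$, or $\Delta=0$ and the two losses coincide.

Write $f_t=\Rnat(h^{(t)},P_t)$, $a_t=\Rnat(h^{(t)},P_{t-1})$ and $E_t=c_1\{\lambda\mathcal W_p(P_t,P_{t-1})\}^\nu$. Integrate the display against a coupling of $P_t$ and $P_{t-1}$, use Jensen's inequality $\mathbb ED^\nu\le(\mathbb ED^p)^{\nu/p}$, and take the infimum over couplings. This gives $f_t\le a_t+E_t$. Since $a_t\le f_{t-1}$ by \eqref{eq-descent},
\[
R_tf_t\le R_{t-1}f_{t-1}+r_ta_t+R_tE_t.
\]
Sum over $t$, using $R_0=0$, $R_T=T$ and $f_T=\Rrob(h^{(T)},P)$.
\end{proof}

\section{Proofs of Section \ref{sec-insight} (Theoretical insights)}\label{app-insight}

\subsection{Proof of the lemma}

\begin{proof}[Proof of Lemma~\ref{le-bias}]
By \eqref{eq-risk}, the difference is $\Phi((b-M)/\sigma)-\Phi((-b-M)/\sigma)$ with $M=M_w(0)$ or $M=M_w(\epsilon)$, and $\Phi$ is strictly increasing.
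\end{proof}

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem~\ref{th-robust}]
For $e\in(\mu_2,\mu_1)$, the error \eqref{eq-risk} is strictly decreasing in $\|w_{G_1}\|_1$ and strictly increasing in $\|w_{G_2}\|_1$, by \eqref{eq-margin}. So the risk inequality follows from the two norm inequalities.

\emph{Exact minimization.} By Cauchy--Schwarz, $u$ is the unique maximizer of $\|w_{G_1}\|_1$ on $U$, and $u_{G_2}=0$. Hence $u$ uniquely minimizes both terms of \eqref{eq-objective}, and $w'=u$ satisfies the norm inequalities.

\emph{Gradient step.} The vector $-\eta\nabla_wL$ is a positive combination of $\theta-\epsilon_{+1}\one$ and $\theta-\epsilon_{-1}\one$. It therefore equals $\alpha\one_{G_1}-\beta\one_{G_2}$ with $\alpha,\beta>0$. Since $\Pi$ is invariant under positive scaling, the step splits into two moves:
\[
\tilde w=\Pi(w+\alpha\one_{G_1}),\qquad
w'=\Pi\big(\tilde w-\tfrac{\beta}{N}\one_{G_2}\big),\qquad
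\text{where } N=\|w+\alpha\one_{G_1}\|_2\ge1.
\]
By Cauchy--Schwarz, $\Pi(v)$ maximizes $\langle\cdot,v\rangle$ on $U$. So any move $z'=\Pi(z+g)$ from $z\in U$ satisfies $\langle z'-z,g\rangle\ge1-\langle z',z\rangle\ge0$. Hence the first move does not lower the sum over $G_1$, and the second does not raise the sum over $G_2$. As for the other block, the first move divides the $G_2$ coordinates by $N\ge1$, and the second divides the $G_1$ coordinates by a number in $(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-balance}]
Let $p_+$ be $K$ times the density of $\mathcal N(m_+,\sigma^2)$, and let $p_-$ be the density of $\mathcal N(-m_-,\sigma^2)$. Then
\[
L(w,b)=\int_{-\infty}^{-b}p_++\int_{-b}^{\infty}p_-,\qquad
2\sigma^2\log\frac{p_+(s)}{p_-(s)}=2(m_++m_-)s+\kappa^2+m_-^2-m_+^2.
\]
Under \eqref{eq-triangle} we have $m_+>|m_-|$, so the log-ratio is a positive multiple of $s$. Thus $b=0$, and no other $b$, integrates the smaller of $p_+$ and $p_-$ at every point. It is therefore the unique minimizer, and Lemma~\ref{le-bias} gives the equal risks.

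Conversely, if $b=0$ is a minimizer, then $p_+(0)=p_-(0)$, since otherwise a small shift of $b$ would lower $L$. Hence $m_+^2=m_-^2+\kappa^2$. If $m_+$ were negative, the log-ratio would be a negative multiple of $s$, and $b=0$ would be the unique maximizer. So \eqref{eq-triangle} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-both}]
By \eqref{eq-margin}, $M_w$ is affine with slope $-\|w\|_1$, and $M_w(\mu_1)\le0\le M_w(\mu_2)=B$. In terms of margins, the robustness conditions are $M_w(\mu_1)<m_\pm<B$. The balance conditions are $m_+>\kappa$ and $m_-=\sqrt{m_+^2-\kappa^2}$.

(i) The conditions on $m_+$ combine to $\kappa<m_+<B$. This says that $\epsilon_{+1}\in J$, and it has a solution exactly when $\kappa<B$.

(ii) A leg is shorter than the hypotenuse, so $M_w(\mu_1)\le0<m_-<m_+<B$. Thus $\epsilon^*\in(\mu_2,\mu_1)$ and $\epsilon^*>\epsilon_{+1}$. The upper bound on $\epsilon^*$ is the triangle inequality $m_+-m_-<\kappa$.

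(iii) If such intensities make $b=0$ a minimizer, then \eqref{eq-triangle} gives $\kappa\le m_+<B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co-training}]
Suppose that $\kappa<B$ at $w^{(t-1)}$. Theorem~\ref{th-both} supplies the intensities, and Theorem~\ref{th-balance} gives $b^{(t)}=0$. By Theorem~\ref{th-robust}, the weight update neither lowers $B$ nor raises a robust risk. Induction and Lemma~\ref{le-bias} finish the proof.
\end{proof}

\section{Discussions}\label{app-limits}

\subsection{Why the corrections are needed}

\paragraph{Non-emptiness in \cite[Theorem 4.4]{zhang}.}
Take $d_1=d_2=1$, $\mu_1=2$, $\mu_2=1$, $\sigma=1$ and $K=2$. Then $\kappa=\sqrt{2\log2}>1\ge B$, so $J$ is empty for every $w\in U$. For any parameters, the same happens once $2\sigma^2\log K\ge d_1(\mu_1-\mu_2)^2$.

\paragraph{Coordinatewise monotonicity in \cite[Theorem 4.1]{zhang}.}
Take $d_1\ge2$ and $w=(1,0,\dots,0)$, with $1\in G_1$. Every update that moves $w$ within $U$ lowers the robust weight $w_1$, and both of our updates move it. The risk comparison also needs the bias to be fixed: at $w=w'=u$, any change of $b$ raises the risk of one class, by \eqref{eq-risk}.

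\paragraph{The exponent in \cite[Theorem 3.1]{zhang}.}
The printed proof replaces $(\Delta^{c_2})^q$ by $\Delta^{c_2+q}$, which is not an upper bound when $0<\Delta<1$. The statement itself fails in the following example. Let $\mathcal X=\mathcal Y=\{0,\frac14\}$, $\epsilon=\frac14$ and $\ell(y',y)=|y'-y|$. Under $P$, let $x=y$ and $\Pr(y=0)=\frac23$. Take $h^{(0)}(x)=x$, $h^{(1)}(x)=\frac14-x$ and $\rho=c_1=c_2=q=T=1$.

Then $P_0$ is supported on $\{x\ne y\}$, where $h^{(1)}$ has zero loss, so \eqref{eq-descent} holds. Moreover $P_1=P$ and $\mathcal W_2(P_1,P_0)=\frac14$. The printed bound equals $(\sqrt2/4)^2=\frac18$, whereas $\Rrob(h^{(1)},P)=\frac14$.

\subsection{Limitations}

Like the original results, Section~\ref{sec-insight} concerns population risks of linear classifiers on two Gaussian classes. Neither our proofs nor our counterexamples bear on the experimental performance of RobustLT.

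\end{document}
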